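# Implementing Controllers from Closed-Loop Maps: The Cost of an Unstable Plant in States and Links

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study implementations of a controller from its input-output closed-loop maps, for linear time-invariant plants that are strictly proper and possibly unstable. Suppose that a fixed time-invariant block diagram, made of these maps and $k$ further states, stabilizes the loop for all achievable maps on a positive-measure set of $p\times m$ plants of some order $n\ge\min(m,p)$. We prove that the plants it handles are then exactly those stabilized by one controller of order at most $k$. We also prove that every controller with sparse, stable closed-loop maps has a stabilizing network realization function with the squared sparsity pattern. This doubles the range and squares the in-degree, and examples show that both losses are unavoidable, the second up to a constant. For discrete-time finite impulse responses, a periodic diagram with extra exchanged signals avoids both costs.

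**Index Terms.** Distributed control, closed-loop maps, coprime factorizations, fundamental limitations.

## I. Introduction

### A. Scope of Work

System Level Synthesis [2] and the Input-Output Parametrization [3] treat closed-loop maps as design variables. When the plant is stable, the input-output maps can serve as the blocks of the implementation, which then inherits their sparsity. Sabău, Sperilă, Oară and Jadbabaie showed that one such diagram fails for every unstable plant [1, Theorem IV.1] (see also [2, Section III-C]). They proposed Network Realization Functions (NRFs) instead. These allow unstable plants and exchange only commands and measurements, but their convex design problem depends on a choice of doubly coprime factorization (DCF).

The negative results known to us concern particular diagrams or formulas [1], [2], [4]. Pre-stabilizing the plant is offered as a remedy in [4], and [5] gives a general stability test for a prescribed diagram. Later work on NRFs [6]–[8] starts from a chosen factorization or realization. This leaves two questions: *(a)* whether a better diagram could do without pre-stabilization, and *(b)* how much of the sparsity of the closed-loop maps an NRF can retain.

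### B. Problem Statement and Contributions

We address both questions for finite-dimensional, strictly proper, linear time-invariant (LTI) plants, in continuous and discrete time.

1. We extend [1, Theorem IV.1] from one diagram to all finite LTI diagrams. Suppose that a diagram with $k$ states of its own works for all stabilizing controllers, either on a positive-measure set of plants of order $n\ge\min(m,p)$ or on one scalar plant of order $n>k$. Then it handles precisely the plants stabilized by one fixed controller of order at most $k$. Every such set of plants occurs (Theorem III.4).

2. For any plant, stable closed-loop maps of range $R$ with at most $s$ nonzero entries per row yield a stabilizing NRF of range $2R$ with at most $s^2$ entries per row. One DCF serves all such controllers (Theorem IV.1). For NRFs realized row by row, the factor $2$ is optimal and $s^2/32$ entries can be necessary (Theorem IV.3).

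3. In discrete time, with finite impulse response (FIR) maps, a periodic diagram needs no pre-stabilizer and keeps the original pattern. It exchanges one extra signal per command and per measurement (Theorem V.1).

### C. Paper Structure

Section II fixes the setting. Sections III and IV treat the cost in states and in links, and Section V gives the periodic diagram. Section VI presents a small example and Section VII concludes. The longer proofs are in the Appendix.

## II. Setup and Technical Preliminaries

### A. Notation

The variable $\lambda$ is the Laplace or $\mathcal Z$-transform variable, and $\sigma$ is the derivative or the forward shift. The stability domain $\mathbb S$ is the open left half-plane or the open unit disk. Transfer function matrices (TFMs) are real-rational and written in bold. They are *stable* if they are proper with all poles in $\mathbb S$.

We put $\lambda_s=-1$ in continuous time, $\lambda_s=0$ in discrete time, and $\theta:=1/(\lambda-\lambda_s)$. The monic pole polynomial of $\mathbf H$ is $\chi_{\mathbf H}$, and its degree is the *order* of $\mathbf H$. A semicolon stacks blocks vertically.

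### B. The Closed-Loop Maps

The plant $\mathbf G$ is $p\times m$ and strictly proper, with a minimal realization $(A,B,C)$ of order $n$. Let $q:=m+p$. As in [1], the loop equations are
$$z=r-y,\qquad v=u+w,\qquad y=\mathbf Gv+\zeta,\qquad u=\mathbf Kz .$$
Set $c:=[u;-z]$ and $d:=[w;r-\zeta]$. The map from $d$ to $[v;y-\zeta]$ is
$$\mathbf\Pi=\begin{bmatrix}\mathbf\Pi_{11}&\mathbf\Pi_{12}\\ \mathbf\Pi_{21}&\mathbf\Pi_{22}\end{bmatrix}:=\begin{bmatrix}I\\ \mathbf G\end{bmatrix}(I+\mathbf{KG})^{-1}\begin{bmatrix}I&\mathbf K\end{bmatrix}. \tag{1}$$
Up to signs and identity terms, its blocks are all the closed-loop maps considered in [1]. A proper $\mathbf K$ stabilizes $\mathbf G$ exactly when $\mathbf\Pi$ is stable. Note that $\mathbf\Pi^2=\mathbf\Pi$, a fact that underlies the module-theoretic approach of [10].

A DCF [9] consists of stable TFMs with $\mathbf G=\mathbf{NM}^{-1}=\tilde{\mathbf M}^{-1}\tilde{\mathbf N}$ and
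$$\begin{bmatrix}\mathbf Y&\mathbf X\\-\tilde{\mathbf N}&\tilde{\mathbf M}\end{bmatrix}\begin{bmatrix}\mathbf M&-\tilde{\mathbf X}\\ \mathbf N&\tilde{\mathbf Y}\end{bmatrix}=I .$$
The stabilizing controllers are $\mathbf K_{\mathbf Q}=\mathbf Y_{\mathbf Q}^{-1}\mathbf X_{\mathbf Q}$, where $\mathbf Y_{\mathbf Q}=\mathbf Y-\mathbf Q\tilde{\mathbf N}$, $\mathbf X_{\mathbf Q}=\mathbf X+\mathbf Q\tilde{\mathbf M}$ and $\mathbf Q$ is stable. With $\mathbf V:=[\mathbf M;\mathbf N]$ and $\mathbf W_{\mathbf Q}:=[\mathbf Y_{\mathbf Q}\ \ \mathbf X_{\mathbf Q}]$, we have
$$\mathbf\Pi=\mathbf V\mathbf W_{\mathbf Q},\qquad \mathbf W_{\mathbf Q}\mathbf V=I. \tag{2}$$
Moreover, $\chi_{\mathbf G}/\det\mathbf M$ has no zeros or poles in $\mathbb C\setminus\mathbb S$.

### C. Network Realization Functions

**Definition II.1.** An *NRF pair* of $\mathbf K$ is a proper pair $(\mathbf\Phi,\mathbf\Gamma)$ such that $\mathbf\Phi$ has zero diagonal and $\mathbf K=(I-\mathbf\Phi)^{-1}\mathbf\Gamma$ [1]. We call it *stabilizing* if the law $u=\mathbf\Phi u+\mathbf\Gamma z$, with each row realized separately, gives a well-posed and asymptotically stable loop.

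By [1, Theorems III.4 and III.6], a DCF normalized so that $\mathbf Y(\infty)=I$ gives every $\mathbf K_{\mathbf Q}$ a stabilizing pair. For this pair, $[I-\mathbf\Phi\ \ \mathbf\Gamma]$ has the sparsity pattern of $\mathbf W_{\mathbf Q}$. We also need a converse.

**Lemma II.2.** *Let $\mathbf R$ be proper and $m\times q$. Suppose that $u=-\mathbf Rc$, realized row by row, gives a well-posed and asymptotically stable loop. Then $\mathbf G$ has a DCF with $[\mathbf Y\ \ \mathbf X]=\mathbf D([I\ \ O]+\mathbf R)$, where $\mathbf D$ is diagonal and $\mathbf D(\infty)=I$.*

*Proof.* See the Appendix. ∎

## III. The Cost in States

### A. Diagrams Built from Closed-Loop Maps

**Definition III.1.** A *diagram* of order $k$ with $\ell$ slots is a triple of real constant matrices $(F_1,F_2,F_3)$, which defines the control law
$$\begin{bmatrix}\sigma\xi\\ a\\ u\end{bmatrix}=F_1\xi+F_2b+F_3c,\qquad b=(I_\ell\otimes\mathbf\Pi)\,a, \tag{3}$$
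with $\xi\in\mathbb R^k$ and $a,b\in\mathbb R^{\ell q}$. Each copy of $\mathbf\Pi$ is realized with a stable state matrix.

The diagram *works* for $(\mathbf G,\mathbf K)$ if, with $\mathbf\Pi$ given by (1), its interconnection with $\mathbf G$ is well-posed and asymptotically stable. It is *valid* for $\mathbf G$ if it works for every $\mathbf K$ that stabilizes $\mathbf G$.

**Remark III.2.** Slots can supply individual entries, diagonal parts and transposes of the closed-loop maps. Cascades and feedback supply products and inverses. Any additional LTI filters are counted in $k$, and $\ell$ is unrestricted. We do not even require (3) to have TFM $\mathbf K$. What is excluded is cancelling unstable factors exactly and realizing the result anew.

Partition the identity as $[J_1\ J_2\ J_3]$, conformably with $(\xi,a,u)$. For constant matrices $P,V,Z,L$, define
$$E(\lambda,P,V):=\big[\ \lambda J_1-F_1\quad J_2-F_2(I_\ell\otimes P)\quad (J_3[I\ \ O]-F_3)V\ \big],$$
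$$g(\lambda,Z,L):=\det E\big(\lambda,\ [I;Z][I-LZ\ \ L],\ [I;Z]\big).$$
The polynomial $g$ has degree at most $k$ in $\lambda$. Let $\bar g(Z,L)$ be its coefficient of $\lambda^k$. Writing $\mathbf L:=\mathbf\Pi_{12}$, we have $\mathbf\Pi=[I;\mathbf G][I-\mathbf{LG}\ \ \mathbf L]$.

**Lemma III.3.** *The interconnection is well-posed if and only if $\bar g(O,\mathbf L(\infty))\ne0$. Its characteristic polynomial is then*
$$\chi_{CL}=\chi_{\rm sl}\,\chi_{\mathbf G}\;\frac{g(\lambda,\mathbf G(\lambda),\mathbf L(\lambda))}{\bar g(O,\mathbf L(\infty))}, \tag{4}$$
*where $\chi_{\rm sl}$ is the product of the characteristic polynomials of the slots.*

*Proof.* With zero exogenous signals, the loop is a square linear system in all the states and in $(a,u)$. The coefficient matrix of $(a,u)$ in the algebraic equations is $E(\lambda,\mathbf\Pi(\infty),[I;O])$ without its first $k$ rows and columns. Its determinant is $\bar g(O,\mathbf L(\infty))$.

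Now compute the determinant of the whole system by two Schur complements. Eliminating $(a,u)$ gives $\bar g\,\chi_{CL}$, while eliminating the plant and slot states gives $\chi_{\rm sl}\chi_{\mathbf G}\,g$. ∎

For instance, equations (15) of [1] read $\beta=\mathbf\Pi_{22}(\beta-z)$ and $u=-\mathbf\Pi_{12}(\beta-z)$. This diagram has one slot, order zero and
$$g=\det\begin{bmatrix}I-ZL&-Z\\ L&I\end{bmatrix}=1 .$$
Hence it works exactly when $\mathbf G$ is stable, that is, when the zero controller stabilizes $\mathbf G$.

### B. Pre-Stabilization Is Necessary

The next result shows that a different diagram can only replace this zero controller with another fixed one.

**Theorem III.4.**

**(a)** *Let a diagram of order $k$ satisfy one of the following:*

- *(i) for some $n\ge\min(m,p)$, it is valid for a set of minimal triples $(A,B,C)$ of order $n$ having positive Lebesgue measure;*
- *(ii) $m=p=1$, and it is valid for one plant of order $n>k$.*

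*Then there is a proper $\mathbf K_0$ of order at most $k$ with the following property. For every strictly proper $p\times m$ plant $\mathbf G$ and every $\mathbf K$ that stabilizes it, the diagram works for $(\mathbf G,\mathbf K)$ if and only if $\mathbf K_0$ stabilizes $\mathbf G$.*

**(b)** *Conversely, for any proper $\mathbf K_0$, the one-slot diagram*
$$u=u-[I\ \ \mathbf K_0]\,\mathbf\Pi\,c \tag{5}$$
*has the order of $\mathbf K_0$ and has TFM $\mathbf K$. It works if and only if $\mathbf K_0$ stabilizes $\mathbf G$.*

*Proof.* See the Appendix. ∎

The proof first expresses $g$ as a linear combination of minors of $Z$, as in determinantal pole assignment [11]. Such a combination need not come from a controller. We show that it does because a full turn in a plane is not contractible in the group of invertible real matrices.

**Corollary III.5.** *For $m=p=1$, the least order of a diagram valid for $\mathbf G$ equals the least order of a controller that stabilizes $\mathbf G$.*

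*Proof.* Point (b) gives one inequality. For the other, apply point (a) if $k<n$, and use an observer-based controller of order $n$ if $k\ge n$. ∎

Thus, for a scalar plant, copies of the closed-loop maps do not save a single state, however many are used. The continuous-time plant $1/\lambda^n$ requires $k=n-1$.

For multivariable plants, hypothesis (i) cannot be reduced to validity for one plant.

**Proposition III.6.** *In continuous time, $\mathbf G=\operatorname{diag}(1/\lambda,1/\lambda^n)$ has a valid diagram of order zero, although every controller that stabilizes it has order at least $n-2$.*

*Proof.* See the Appendix. ∎

## IV. The Cost in Links

### A. From Sparse Maps to Sparse NRFs

A *pattern* is a family of sets $\mathcal N(i)\subseteq\{1,\dots,q\}$ with $i\in\mathcal N(i)$, for $1\le i\le q$. Put $\mathcal N(\mathcal I):=\bigcup_{i\in\mathcal I}\mathcal N(i)$ and $\mathcal N^2(i):=\mathcal N(\mathcal N(i))$. A matrix with $q$ columns and $m$ or $q$ rows is *$\mathcal N$-sparse* if its $i$-th row is supported in $\mathcal N(i)$ for each $i$.

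**Theorem IV.1.** *Suppose that some stabilizing controller of $\mathbf G$ has an $\mathcal N$-sparse $\mathbf\Pi$. Then:*

**(a)** *$\mathbf G$ has a DCF in which $[\mathbf Y\ \ \mathbf X]$ is $\mathcal N$-sparse and $\mathbf Y(\infty)=I$;*

**(b)** *for any such DCF, every $\mathbf K_{\mathbf Q}$ with an $\mathcal N$-sparse $\mathbf\Pi$ has an $\mathcal N^2$-sparse $\mathbf W_{\mathbf Q}$. In particular, it has a stabilizing NRF pair with $[\mathbf\Phi\ \ \mathbf\Gamma]$ being $\mathcal N^2$-sparse.*

*Proof.* For (a), see the Appendix. For (b), the identities (2) give $\mathbf W_{\mathbf Q}=[\mathbf Y\ \ \mathbf X]\,\mathbf\Pi$. ∎

Point (a) is proved by excluding unstable fixed modes [13]. The closest results we know concern sparsity of $\mathbf K$ itself [14], [17], and matroid methods were applied to fixed modes in [16].

**Corollary IV.2.** *Under the hypothesis of Theorem IV.1, pose the affine model matching problem of [1, Corollary III.11] with the DCF from (a) and the pattern $\mathcal N^2$. Its feasible set contains every stabilizing controller with $\mathcal N$-sparse closed-loop maps. Its optimal value is therefore no larger than the infimum over those controllers.*

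### B. Sharpness

Given a metric on the indices, the *range* of a matrix is the largest distance between $i$ and $j$ over its nonzero entries $(i,j)$. Squaring a pattern at most doubles the range, and it turns $s$ entries per row into at most $s^2$. Both losses occur.

**Theorem IV.3.** *For every integer $\Delta\ge2$, in either time domain, there are a plant $\mathbf G$ and a stabilizing $\mathbf K$ with the following properties. The block $\mathbf\Pi_{11}$ is diagonal, each row and column of $\mathbf\Pi$ has at most $4\Delta$ nonzero entries, and:*

**(a)** *every stabilizing NRF pair of $\mathbf K$ has a row of $\mathbf\Gamma$ with at least $\Delta^2/2$ nonzero entries, wherever its links are placed;*

**(b)** *there is an $\epsilon>0$ such that every stabilizing NRF pair with $\mathbf\Phi=O$, of any controller, has closed-loop maps $\mathbf\Pi'$ with $\|\mathbf\Pi'-\mathbf\Pi\|_\infty\ge\epsilon$.*

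*In discrete time, $\mathbf\Pi$ is FIR.*

*Proof.* See the Appendix. ∎

With $s=4\Delta$, point (a) gives $s^2/32$ entries. For point (b), take the hop metric of the undirected graph of nonzero entries of $\mathbf\Pi$. Then $\mathbf\Pi$ has range $1$, and distinct commands are at distance at least $2$. A range below $2$ forces $\mathbf\Phi=O$, so $\mathbf\Pi$ cannot even be approximated at that range.

## V. A Periodic Alternative

Periodic control is known to overcome some limitations of LTI feedback [18]. Here it removes the need for $\mathbf K_0$.

In discrete time, let $\mathbf\Pi=\sum_{j=0}^T\Pi[j]\lambda^{-j}$ with $T\ge1$, and put $\Pi[j]=O$ for $j>T$. Let $\tau(t):=2T\lfloor t/(2T)\rfloor$, and consider
$$\begin{aligned}\varrho&=\mathbf\Pi c+\delta_2,\\ h[t]&=\sum_{t'<\tau(t)}\Pi[t-t']\,\varrho[t'],\\ u&=u-[I\ \ O](\mathbf\Pi c-h)+\delta_1,\end{aligned} \tag{6}$$
where $\delta_1$ and $\delta_2$ are computation errors.

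The first $m\times m$ block of $\Pi[0]$ is $I$, so $u[t]$ cancels on the right-hand side and there is no algebraic loop. The memory of (6) consists of the last $T$ values of $c$ and $\varrho$. It uses no plant model beyond $\mathbf\Pi$, and its links follow the pattern of $\mathbf\Pi$. It is not an NRF, since it also exchanges $\varrho$.

Let $|\cdot|$ be the maximum norm or its induced matrix norm. Define
$$\gamma:=\sum_{j=0}^T|\Pi[j]|,\qquad \kappa:=1+\sum_{j=1}^{2T-1}|CA^{j-1}B| .$$

**Theorem V.1.** *Let $\mathbf K$ stabilize the discrete-time plant $\mathbf G$, with $\mathbf\Pi$ FIR as above. Under (6), every free response vanishes within $6T$ steps. Starting from rest, if $|\delta_1[t]|,|\delta_2[t]|\le\epsilon$ for all $t$, then*
$$\big|\,[v;y-\zeta][t]-(\mathbf\Pi d)[t]\,\big|\le\kappa(1+\gamma)^2\epsilon\qquad\text{for all }t .$$
*In particular, for $\epsilon=0$, the closed-loop maps are exactly those of $\mathbf K$.*

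*Proof.* See the Appendix. ∎

The bound depends on the size of the network only through $\gamma$ and $\kappa$. For an unstable plant, $\kappa$ may grow exponentially with $T$.

## VI. A Numerical Example

The proof of Theorem III.4 uses arbitrarily large Youla parameters. The following example, built on the parity argument of [19], shows that two fixed loops already defeat every LTI diagram.

In discrete time, where $\theta=1/\lambda$, take
$$\mathbf G_1=0,\quad \mathbf K_1=8(1-4\theta),\qquad\quad \mathbf G_2=\frac{\theta(1-2\theta)}{1-4\theta},\quad \mathbf K_2=\frac{8}{1-4\theta}.$$
Since $1+\mathbf K_2\mathbf G_2=(1-4\theta)^{-2}$, both loops have FIR maps with $T=3$. Both have $\mathbf L=8(1-4\theta)$, and both plants vanish at $\lambda=2$. By (4),
$$\frac{\chi_{CL}(2)}{\chi_{\rm sl}(2)}=\chi_{\mathbf G_i}(2)\,\frac{g(2,0,-8)}{\bar g(0,8)} .$$
If the diagram works, the left-hand side is positive, since both polynomials are monic with roots in the unit disk. However, $\chi_{\mathbf G_1}(2)=1$ and $\chi_{\mathbf G_2}(2)=-4$. Hence no diagram (3), of any order and with any number of slots, works for both loops. The law (6) with period $6$ implements both exactly.

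## VII. Conclusion

Under the hypotheses of Theorem III.4, the stable plants of [1, Theorem IV.1] can be replaced by the plants stabilized by one fixed controller, and by no other class. NRFs recover every sparse closed-loop design with the squared pattern, and this loss is sharp in range and in the exponent of the in-degree.

We have not determined the least order of a diagram tailored to one multivariable plant. Theorem IV.1 also does not treat communication delays, and it gives no bound on the order or noise gain of the sub-controllers.

## Appendix

**Proof of Lemma II.2.** Let row $i$ be realized with order $n_i$ and characteristic polynomial $\chi_i$. Put $\mathbf D:=\operatorname{diag}(\chi_i\theta^{n_i})$ and $\mathbf F:=\mathbf D([I\ \ O]+\mathbf R)$, which is stable. Take $\mathbf V$ from any DCF. The closed-loop characteristic polynomial is a nonzero constant times
$$\chi_{\mathbf G}\prod_i\chi_i\cdot\det\big(I+\mathbf R[I;\mathbf G]\big)=\frac{\chi_{\mathbf G}}{\det\mathbf M}\,\theta^{-\sum n_i}\det(\mathbf{FV}).$$
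Thus $\det(\mathbf{FV})$ has no zero in $\mathbb C\setminus\mathbb S$, and well-posedness excludes a zero at infinity. So $\mathbf V':=\mathbf V(\mathbf{FV})^{-1}$ is stable.

Keep $\tilde{\mathbf M}$ and $\tilde{\mathbf N}$. Replace $[\mathbf Y\ \ \mathbf X]$ by $\mathbf F$, $\mathbf V$ by $\mathbf V'$, and $[-\tilde{\mathbf X};\tilde{\mathbf Y}]$ by $(I-\mathbf V'\mathbf F)[-\tilde{\mathbf X};\tilde{\mathbf Y}]$. Direct multiplication shows that this is a DCF. ∎

**Proof of Theorem III.4.** We prove (a) in four parts. Part **(I)** shows that $g$ does not depend on $L$. Part **(II)** identifies $g$ with an alternating form, and part **(III)** shows that this form is a determinant. Part **(IV)** extracts $\mathbf K_0$.

**(I)** Let the diagram be valid for $\mathbf G$, and let $\lambda_0\notin\mathbb S$ be non-real and not a pole of $\mathbf G$. Take $\mathbf Q=Q_0+\theta Q_1$ with $Q_0,Q_1$ real. Then $\mathbf Q(\lambda_0)$ is an arbitrary complex matrix. So is the value of $\mathbf L=\mathbf M(\mathbf X+\mathbf Q\tilde{\mathbf M})$ at $\lambda_0$, because $\mathbf M(\lambda_0)$ and $\tilde{\mathbf M}(\lambda_0)$ are invertible.

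By (4), the polynomial $L\mapsto g(\lambda_0,\mathbf G(\lambda_0),L)$ has no complex zero. It is therefore constant. Expand $g=\sum_\alpha g_\alpha(\lambda,Z)L^\alpha$ in monomials of the entries of $L$. There are infinitely many such $\lambda_0$, so
$$g_\alpha(\lambda,\mathbf G(\lambda))\equiv0\qquad\text{for all }\alpha\ne0 .$$

Under (i), fix a real $\lambda\neq0$. The rational function $g_\alpha(\lambda,C(\lambda I-A)^{-1}B)$ of $(A,B,C)$ vanishes on a set of positive measure, hence identically. Since $n\ge\min(m,p)$, any real $Z$ is attained with $A=O$ and $CB=\lambda Z$. Thus $g_\alpha=0$.

Under (ii), write $\mathbf G=\nu/\chi_{\mathbf G}$ in lowest terms. By Gauss's lemma, $\chi_{\mathbf G}(\lambda)Z-\nu(\lambda)$ divides $g_\alpha$ in $\mathbb R[\lambda,Z]$. Its degree in $\lambda$ is $n>k$, so again $g_\alpha=0$.

We may now write $g=g(\lambda,Z)$. Put $\psi(\lambda):=g(\lambda,O)$. Some loop is well-posed, so $\psi$ has degree exactly $k$.

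**(II)** Fix a real $\lambda$ with $\psi(\lambda)\ne0$. For a real $q\times m$ matrix $V=[V_1;V_2]$ with $V_1$ invertible, put $Z=V_2V_1^{-1}$ and
$$\omega(V):=\det V_1\cdot g(\lambda,Z).$$
If $WV=I$, then $V_1W[I;Z]=I$, so $VW=[I;Z][I-LZ\ \ L]$ for some $L$. Since $E(\lambda,P,V)=E(\lambda,P,[I;Z])\operatorname{diag}(I,V_1)$, part **(I)** gives
$$\det E(\lambda,VW,V)=\omega(V)\qquad\text{whenever }WV=I. \tag{7}$$

The denominator of the rational function $\omega$ is a power of $\det V_1$. Choose a different set of $m$ rows of $V$, selected by a matrix $S$, and take $W=(SV)^{-1}S$ in (7). This shows that the denominator also divides a power of $\det(SV)$. These two minors are coprime polynomials, so $\omega$ is a polynomial.

Identity (7) extends to singular $V_1$ by continuity: perturb $V$ to $V'$ and use $(WV')^{-1}W$ in place of $W$. Finally, $\omega(VU)=\omega(V)\det U$ for invertible $U$. Taking $U$ diagonal shows that $\omega$ is linear in each column. Taking permutation matrices shows that it is alternating.

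**(III)** Let $e_1,\dots,e_m$ be the first $m$ unit vectors of $\mathbb R^q$. Then $\omega_0:=\omega(e_1,\dots,e_m)=\psi(\lambda)\neq0$. Define
$$\phi_i(x):=\omega(e_1,\dots,e_{i-1},x,e_{i+1},\dots,e_m)/\omega_0 .$$
The map $\phi=(\phi_1,\dots,\phi_m)$ has a matrix of the form $[I\ \ K_0]$, and $\mathbb R^q=\operatorname{span}(e_1,\dots,e_m)\oplus\ker\phi$.

We claim that $\omega$ vanishes when $j\ge1$ of its arguments lie in $\ker\phi$ and the rest are among $e_1,\dots,e_m$. This holds for $j=1$ by the definition of $\phi$. Suppose that it first fails at some $j\ge2$. After relabeling the $e_i$, which may change the sign of $\omega_0$, and rescaling, there are $f_1,\dots,f_j\in\ker\phi$ with
$$\omega(f_1,\dots,f_j,e_{j+1},\dots,e_m)=\omega_0 .$$
This is a reduction to a three-term Plücker relation, in the spirit of [12].

For $x=(x_1,x_2)$ in the closed unit disk, put $x_3:=\sqrt{1-x_1^2-x_2^2}$. Let $V(x)$ have the columns
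$$x_1e_1+x_2e_2+x_3f_1,\quad -x_2e_1+x_1e_2+x_3f_2,\quad e_3+f_3,\ \dots,\ e_j+f_j,\quad e_{j+1},\ \dots,\ e_m .$$
Expand $\omega(V(x))$ by multilinearity. By the minimality of $j$, only the terms containing none or all of the $f_i$ survive. Hence
$$\omega(V(x))=(x_1^2+x_2^2)\,\omega_0+x_3^2\,\omega_0=\omega_0\ne0 .$$
So $V(x)$ has full column rank, and the orthogonal projector $P(x)$ onto its range is continuous in $x$. By (7), $\mathcal E(x):=E(\lambda,P(x),V(x))$ is a continuous family of invertible real matrices on the disk.

On the boundary, let $x=(\cos\varphi,\sin\varphi)$ and let $R_\varphi$ be the planar rotation by $\varphi$. Then $V(x)=V(1,0)\operatorname{diag}(R_\varphi,I)$, and $P(x)$ is constant. Therefore
$$\mathcal E(1,0)^{-1}\mathcal E(x)=\operatorname{diag}(I,R_\varphi,I).$$
This loop extends over the disk, so it is contractible among invertible real matrices. But for every $N\ge2$, a full turn in a coordinate plane generates the nontrivial group $\pi_1(SO(N))$, and $GL_N^+(\mathbb R)$ deformation retracts onto $SO(N)$ [21, Section 3.D]. This contradiction proves the claim.

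Now split each column of $V$ along $\operatorname{span}(e_1,\dots,e_m)\oplus\ker\phi$. The claim gives $\omega(V)=\psi(\lambda)\det([I\ \ K_0]V)$. With $V=[I;Z]$, we obtain
$$g(\lambda,Z)=\psi(\lambda)\det\big(I+\mathbf K_0(\lambda)Z\big). \tag{8}$$

**(IV)** The terms of (8) that are linear in $Z$ give
$$(\mathbf K_0)_{ij}=\psi^{-1}\,\frac{\partial g}{\partial Z_{ji}}(\lambda,O).$$
So $\mathbf K_0$ is rational and proper, and (8) holds identically.

In the expansion of $\det(I+\mathbf K_0Z)$, each minor of $\mathbf K_0$ multiplies the corresponding minor of $Z$. Distinct minors of $Z$ share no monomial. Since $g$ is a polynomial, $\psi$ times any minor of $\mathbf K_0$ is a polynomial. The pole polynomial is the least common denominator of all minors [20, Section 6.5], so $\psi=\psi_1\chi_{\mathbf K_0}$ for a polynomial $\psi_1$. In particular, $\mathbf K_0$ has order at most $k$.

By Lemma III.3, every loop is well-posed, and $\chi_{CL}$ is a nonzero constant times
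$$\chi_{\rm sl}\cdot\psi_1\cdot\chi_{\mathbf G}\,\chi_{\mathbf K_0}\det(I+\mathbf K_0\mathbf G).$$
The last three factors form the characteristic polynomial of the loop of $\mathbf G$ with $\mathbf K_0$. The diagram works at least once, so the roots of $\psi_1$ lie in $\mathbb S$. This proves (a).

For (b), realize $\mathbf K_0$ minimally. The matrix $[I;Z][I-LZ\ \ L]$ fixes $[I;Z]$, so a Schur complement gives $g=\chi_{\mathbf K_0}\det(I+\mathbf K_0Z)$. Lemma III.3 then gives the stability statement. By (1), equation (5) reads $(I+\mathbf K_0\mathbf G)(I+\mathbf{KG})^{-1}(u-\mathbf Kz)=0$, so its TFM is $\mathbf K$. ∎

**Proof of Proposition III.6.** Let $\mathbf w_1,\mathbf w_2$ be the last two rows of $\mathbf\Pi$. Its first two rows are then $\lambda\mathbf w_1$ and $\lambda^n\mathbf w_2$. Moreover, $[\mathbf w_1;\mathbf w_2][I;\mathbf G]=\mathbf G$. Hence the first and third entries $\pi_1,\pi_3$ of $\mathbf w_1$ satisfy $\lambda\pi_1+\pi_3=1$. Note that $\pi_1,\pi_3,\lambda\pi_1,\lambda\pi_3$ are all entries of $\mathbf\Pi$.

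For $0\le j\le n$, expand $\lambda^j\mathbf w_2=\lambda^j(\lambda\pi_1+\pi_3)^{n-1}\mathbf w_2$. Each term has $n-1$ factors from $\{\pi_1,\pi_3\}$ and a power of $\lambda$ of at most $2n-1$. If that power is at least $n$, absorb $\lambda^n$ into $\mathbf w_2$. Absorb the remaining powers, one each, into the other factors. It follows that
$$\mathbf F:=[(\lambda+1)\mathbf w_1;\ (\lambda+1)^n\mathbf w_2]$$
is a polynomial in the entries of $\mathbf\Pi$, with constant coefficients that do not depend on $\mathbf K$.

Computing $\mathbf Fc$ by cascades of slots makes $u=u-\mathbf Fc$ a diagram of order zero. For it,
$$g(\lambda,\mathbf G,\mathbf L)=\det(\mathbf F[I;\mathbf G])=(\lambda+1)^{n+1}/\lambda^{n+1},$$
which equals $1$ at infinity. By Lemma III.3, the diagram is valid.

A controller $\mathbf K_0$ of order $k$ gives the characteristic polynomial
$$\chi_{\mathbf K_0}\big(\lambda^{n+1}+\lambda^n(\mathbf K_0)_{11}+\lambda(\mathbf K_0)_{22}+\det\mathbf K_0\big).$$
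This has no terms of degree strictly between $k+1$ and $n$. A Hurwitz polynomial has no missing terms, so $k\ge n-2$. ∎

**Proof of Theorem IV.1(a).** We use two published results.

- *Rado's theorem* [15]. Given vectors $x_1,\dots,x_q$, one can choose $j_i\in\mathcal N(i)$ with $x_{j_1},\dots,x_{j_m}$ linearly independent if $\{x_j:j\in\mathcal N(\mathcal I)\}$ has rank at least $|\mathcal I|$ for every $\mathcal I\subseteq\{1,\dots,m\}$.
- *The Wang–Davison theorem* [13]. A strictly proper multichannel system can be stabilized by one proper dynamic controller per channel if no $\lambda\notin\mathbb S$ is a closed-loop eigenvalue for all real static decentralized gains.

**(I)** Take any DCF, and write the given sparse $\mathbf\Pi$ as $\mathbf V\mathbf W_{\mathbf Q}$. Fix $\mathcal I\subseteq\{1,\dots,m\}$. The rows $\mathcal I$ of $\mathbf M$ have full normal rank. By the Smith form over the principal ideal domain of stable functions, they factor as $\mathbf{HT}$. Here $\mathbf H$ is square with $\det\mathbf H\not\equiv0$, and $\mathbf T$ is stable with a stable right inverse.

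The rows $\mathcal I$ of $\mathbf\Pi$ equal $\mathbf{HT}\mathbf W_{\mathbf Q}$. Hence the stable matrix $\mathbf T\mathbf W_{\mathbf Q}$ has zero columns outside $\mathcal N(\mathcal I)$. Since $(\mathbf T\mathbf W_{\mathbf Q})\mathbf V=\mathbf T$, the rows $\mathcal N(\mathcal I)$ of $\mathbf V(\lambda)$ have rank at least $|\mathcal I|$ at every $\lambda\notin\mathbb S$.

By Rado's theorem, for each such $\lambda$ there is an $\mathcal N$-sparse $m\times q$ matrix $F$ with $\det(F\mathbf V(\lambda))\ne0$.

**(II)** Consider the plant $[\theta I;\mathbf G]$ with state matrix $\operatorname{diag}(\lambda_sI,A)$. Let channel $i$ have the input $u_i$ and the outputs indexed by $\mathcal N(i)$. Negative feedback with an $\mathcal N$-sparse gain $D$ gives the characteristic polynomial
$$\theta^{-m}\frac{\chi_{\mathbf G}}{\det\mathbf M}\det(\mathbf F_D\mathbf V),\qquad \mathbf F_D:=[I\ \ O]+D\operatorname{diag}(\theta I,I).$$
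Fix $\lambda\notin\mathbb S$. Since $i\in\mathcal N(i)$ and $\theta(\lambda)\neq0$, the matrix $\mathbf F_D(\lambda)$ ranges over all complex $\mathcal N$-sparse matrices as $D$ does. By part **(I)**, $\det(\mathbf F_D(\lambda)\mathbf V(\lambda))$ is a nonzero polynomial in $D$. It is therefore nonzero at some real $D$.

The Wang–Davison theorem now provides a stabilizing $\mathcal N$-sparse controller $\hat{\mathbf K}$, realized row by row. Giving each row its own copies of the filter $\theta$ only adds modes at $\lambda_s$. Apply Lemma II.2 with $\mathbf R=\hat{\mathbf K}\operatorname{diag}(\theta I,I)$. The first block of $\mathbf R$ is strictly proper, so $\mathbf Y(\infty)=I$. ∎

**Proof of Theorem IV.3.** We construct the loop in part **(I)** and prove the two claims in parts **(II)** and **(III)**.

**(I)** Take a $\Delta$-regular bipartite graph of girth greater than $\Delta$, such as the bipartite double cover of a graph from [22]. By König's theorem, its edges can be colored with $1,\dots,\Delta$ so that every vertex meets each color once. Assign one command to each vertex and two measurements to each edge.

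For $1\le\nu\le\Delta$, put
$$\lambda_\nu:=\lambda_s+\nu+1,\qquad \mu_\nu:=1-(\nu+1)\theta,\qquad \mu:=\prod_\nu\mu_\nu .$$
Each $\lambda_\nu$ lies outside the closure of $\mathbb S$, and $\theta/\mu_\nu=1/(\lambda-\lambda_\nu)$. Partial fractions give
$$1/\mu=1+\sum_\nu\rho_\nu\theta/\mu_\nu,\qquad\rho_\nu\ne0 .$$

For an edge $\eta=(i,j)$ of color $\nu$, connect the commands $i,j$ and the two measurements of $\eta$ by the blocks
$$\mathbf K_\eta=\begin{bmatrix}1/\mu_\nu&0\\ 1/\mu_\nu&1\end{bmatrix},\qquad \mathbf G_\eta=\rho_\nu\theta\begin{bmatrix}1&0\\ -1/\mu_\nu&1/\mu_\nu\end{bmatrix}.$$
All other entries of $\mathbf K$ and $\mathbf G$ are zero. Since $\mathbf K_\eta\mathbf G_\eta=\mathbf G_\eta\mathbf K_\eta=(\rho_\nu\theta/\mu_\nu)I$, we get $I+\mathbf{KG}=\mu^{-1}I$ and
$$\mathbf\Pi=\mu\begin{bmatrix}I&\mathbf K\\ \mathbf G&\mathbf{GK}\end{bmatrix}.$$

The block of $\mathbf{GK}$ for two disjoint edges is zero. Two distinct adjacent edges have different colors, so $\mu$ clears the denominators of their block. Thus $\mathbf\Pi$ is a polynomial in $\theta$, hence stable.

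A row or column belonging to a command has at most $1+2\Delta$ nonzero entries. One belonging to a measurement has at most $2+2(2\Delta-1)=4\Delta$. Finally, the second row of $\mu\mathbf G_\eta$ has two nonzero entries at $\lambda_\nu$, so
$$\mathbf\Pi(\lambda_\nu)e_i\ne0\qquad\text{for every vertex } i\text{ and color }\nu. \tag{9}$$

**(II)** Given a stabilizing pair of $\mathbf K$, apply Lemma II.2 with $\mathbf R=[-\mathbf\Phi\ \ \mathbf\Gamma]$. We obtain $\mathbf\Pi=\mathbf V[\mathbf Y\ \ \mathbf X]$ with stable factors, where $\mathbf X=\mathbf{YK}$ has the pattern of $\mathbf\Gamma$. Let $U_l$ be the support of row $l$ of $\mathbf Y$.

Consider an edge $(i,j)$ of color $\nu$. By (9), $\mathbf Y_{li}(\lambda_\nu)\ne0$ for some $l$. The function $(\mathbf Y_{li}+\mathbf Y_{lj})/\mu_\nu$ is an entry of $\mathbf X$, so it is stable. This forces $\mathbf Y_{lj}(\lambda_\nu)\neq0$. Thus every edge has both ends in some $U_l$.

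There are $m\Delta/2$ edges and $m$ rows, so some $U_l$ spans at least $\Delta/2$ edges. Any set of at most $\Delta$ vertices spans a forest, so $|U_l|\ge s_0:=\lceil\Delta/2\rceil+1$. Since $s_0\le\Delta$, any $s_0$ vertices of $U_l$ meet at least
$$s_0\Delta-(s_0-1)\ge\Delta^2/2$$
edges. For each such edge $\eta=(i,j)$, the row $[\mathbf Y_{li}\ \ \mathbf Y_{lj}]\mathbf K_\eta$ is nonzero, because $\mathbf K_\eta$ is invertible. These rows occupy disjoint columns of $\mathbf X$, which proves (a).

**(III)** Suppose that a sequence of stabilizing pairs with $\mathbf\Phi=O$ has $\mathbf\Pi'\to\mathbf\Pi$. Fix a vertex $i$. By (9), there is a closed disk $\mathbb D\subset\mathbb C\setminus\mathbb S$, centered at $\lambda_1$, on which $\mathbf\Pi e_i$ does not vanish and $\mu$ has no other zero.

By the maximum principle, $\mathbf\Pi'\to\mathbf\Pi$ uniformly on $\mathbb D$. So $\mathbf K'=(\mathbf\Pi_{11}')^{-1}\mathbf\Pi_{12}'\to\mathbf K$ uniformly on its boundary. An entry in row $i$ of $\mathbf K$ has a nonzero residue at $\lambda_1$. By contour integration, the same entry of $\mathbf K'$ eventually has a pole in $\mathbb D$.

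Lemma II.2 gives $\mathbf\Pi'=\mathbf V'[\mathbf Y'\ \ \mathbf X']$ with $\mathbf Y'$ diagonal. Thus $\mathbf Y'_{ii}$ vanishes at that pole, and so does $\mathbf\Pi'e_i$. This contradicts uniform convergence on $\mathbb D$ and proves (b). ∎

**Proof of Theorem V.1.** Start from rest and put $\varrho^\circ:=\mathbf\Pi c$. The subscript $1$ denotes the first $m$ components. By (1) and (6),
$$\varrho^\circ=[I;\mathbf G]\varrho_1^\circ,\qquad \mathbf\Pi\varrho^\circ=\varrho^\circ,\qquad \varrho^\circ_1=h_1+\delta_1 .$$
The signal $[v;y-\zeta]=c+d$ equals $[I;\mathbf G]v$, so $\mathbf\Pi$ fixes it. Hence $[v;y-\zeta]-\mathbf\Pi d=\varrho^\circ$, and it remains to bound $\varrho^\circ$.

Fix a multiple $\tau$ of $2T$. Let $f$ be the response of $\mathbf\Pi$ to the signal that equals $\varrho^\circ$ before $\tau$ and is zero from $\tau$ on. Then $f=[I;\mathbf G]f_1$. By causality, $f=\varrho^\circ$ before $\tau$, and by the FIR property, $f=0$ from $\tau+T$ on.

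On $[\tau,\tau+2T)$, we have $|h-f|\le\gamma\epsilon$, so $|\varrho_1^\circ-f_1|\le(1+\gamma)\epsilon$. Since $\varrho^\circ-f=[I;\mathbf G](\varrho_1^\circ-f_1)$ vanishes before $\tau$,
$$|\varrho^\circ-f|\le\kappa(1+\gamma)\epsilon\qquad\text{on }[\tau,\tau+2T). \tag{10}$$

In particular, $|\varrho^\circ|\le\kappa(1+\gamma)\epsilon$ on the second half of every period. On a given period, $f$ depends only on $\varrho^\circ$ in the second half of the preceding one. So $|f|\le\gamma\kappa(1+\gamma)\epsilon$ there, and adding (10) gives the stated bound. The estimate at time $t$ uses only the errors in $(t-5T,t]$.

For the free response, note that $w,r,\delta_1,\delta_2$ can be chosen to give $v,z,u,\varrho$ arbitrary values on a finite interval. As $(A,B)$ is controllable, any plant state and memory content, at any phase, can be reached from rest in this way.

Once these signals stop, $\varrho^\circ$ and $\mathbf\Pi d$ vanish within $5T$ steps, and so do $c$, $v$, $y$ and $\varrho$. The plant state is then zero by observability, and the memory clears in $T$ more steps. ∎

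## References

[1] Ş. Sabău, A. Sperilă, C. Oară and A. Jadbabaie, "Network realization functions for optimal distributed control," *IEEE Trans. Autom. Control*, vol. 68, 2023; arXiv:2112.09093.

[2] Y.-S. Wang, N. Matni and J. C. Doyle, "A system-level approach to controller synthesis," *IEEE Trans. Autom. Control*, vol. 64, 2019.

[3] L. Furieri, Y. Zheng, A. Papachristodoulou and M. Kamgarpour, "An input-output parametrization of stabilizing controllers: Amidst Youla and system level synthesis," *IEEE Control Syst. Lett.*, vol. 3, 2019.

[4] Y. Zheng, L. Furieri, M. Kamgarpour and N. Li, "System-level, input-output and new parameterizations of stabilizing controllers, and their numerical computation," arXiv:1909.12346.

[5] S.-H. Tseng, "Realization, internal stability, and controller synthesis," *Proc. American Control Conf.*, 2021; arXiv:2009.14328.

[6] A. Sperilă, C. Oară, B. D. Ciubotaru and Ş. Sabău, "Distributed control of descriptor networks: A convex procedure for augmented sparsity," *IEEE Trans. Autom. Control*, vol. 68, 2023.

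[7] Ş. Sabău, A. Sperilă, C. Oară and A. Jadbabaie, "Sparse representations of dynamical networks: A coprime factorization approach," arXiv:2206.09945.

[8] A. Sperilă, A. Iovine, S. Olaru and P. Panciatici, "Network-realised model predictive control, Part I: NRF-enabled closed-loop decomposition," arXiv:2502.13042.

[9] M. Vidyasagar, *Control System Synthesis: A Factorization Approach*. MIT Press, 1985.

[10] A. Quadrat, "The fractional representation approach to synthesis problems: An algebraic analysis viewpoint, Part II," *SIAM J. Control Optim.*, vol. 42, 2003.

[11] N. Karcanias and C. Giannakopoulos, "Grassmann invariants, almost zeros and the determinantal zero, pole assignment problems of linear multivariable systems," *Int. J. Control*, vol. 40, 1984.

[12] M. G. Eastwood and P. W. Michor, "Some remarks on the Plücker relations," *Rend. Circ. Mat. Palermo Suppl.*, vol. 63, 2000.

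[13] S.-H. Wang and E. J. Davison, "On the stabilization of decentralized control systems," *IEEE Trans. Autom. Control*, vol. 18, 1973.

[14] A. Alavian and M. Rotkowitz, "Constructive stabilization and pole placement by arbitrary decentralized architectures," arXiv:1704.01674.

[15] R. Rado, "A theorem on independence relations," *Quart. J. Math.*, vol. 13, 1942.

[16] F. Liu and A. S. Morse, "On the existence of a fixed spectrum for a multi-channel linear system: A matroid theory approach," arXiv:1904.01499.

[17] L. Lessard, M. Kristalny and A. Rantzer, "On structured realizability and stabilizability of linear systems," arXiv:1212.1839.

[18] P. P. Khargonekar, K. Poolla and A. Tannenbaum, "Robust control of linear time-invariant plants using periodic compensation," *IEEE Trans. Autom. Control*, vol. 30, 1985.

[19] D. C. Youla, J. J. Bongiorno and C. N. Lu, "Single-loop feedback-stabilization of linear multivariable dynamical plants," *Automatica*, vol. 10, 1974.

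[20] T. Kailath, *Linear Systems*. Prentice-Hall, 1980.

[21] A. Hatcher, *Algebraic Topology*. Cambridge Univ. Press, 2002.

[22] P. Erdős and H. Sachs, "Reguläre Graphen gegebener Taillenweite mit minimaler Knotenzahl," *Wiss. Z. Univ. Halle-Wittenberg*, vol. 12, 1963.
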